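# Two Questions about Cross-Validated Pruning in CART: Consistency and the Price of Refitting

Claude

*Autonomous unpublished manuscript*

## Abstract

CART chooses a complexity penalty by $K$-fold cross-validation and then uses it to prune a tree fitted to all the data. We answer two questions about this step.

① *Does it preserve consistency?* It does not. On a fixed distribution with nine covariate values, the unpruned tree has excess risk $O_P(1/n)$, yet with probability bounded away from zero the unique cross-validation minimizer has excess risk at least $1/2$. On another fixed distribution, the failure probability tends to one along a subsequence.

② *What does it cost when the tree to be pruned is fixed in advance?* If the oracle risk is $r$, the selected subtree has excess risk $O_P(nr^2)$, and this order cannot be improved. A target with $D$ leaves can therefore cost $D^2/n$ instead of $D/n$.

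We also give a safeguard with no tuning parameter. It preserves consistency for greedy trees with $o(n/\log n)$ leaves, and it attains risk $O(r)$ for fixed trees.

## 1 Introduction

The CART procedure (Breiman et al., 1984) has three stages. It grows a large tree greedily, computes a nested sequence of subtrees by cost-complexity pruning, and selects one of them. Greedy growth is known to succeed for additive models (Klusowski and Tian, 2024). Selection is understood when the penalty is set by theory, or when the subtree is chosen on an independent test sample and is not refitted (Gey and Nédélec, 2005).

The usual selection method is neither of these. One grows $K$ auxiliary trees, each without one fold, and cross-validates their penalty. The winning penalty is then applied to the tree grown on the whole sample, so the returned tree is never validated. The method assumes that trees pruned with the same penalty have about the same risk. Esposito et al. (1997) pointed out that this assumption lacks theoretical support. To our knowledge, it has remained open whether the method preserves consistency or satisfies an oracle inequality.

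**Our contributions.** We first consider greedy growth.

> **[Q1a]** *If the grown tree is consistent, is the cross-validated subtree consistent?*
>
> **[Q1b]** *If not, can the failure be prevented without a new tuning parameter?*

We then fix the tree in advance, which removes any instability due to growth.

> **[Q2a]** *How much worse than the best subtree can the cross-validated subtree be?*
>
> **[Q2b]** *Can the refitted tree be brought within a constant factor of the best subtree?*

The answer to Q1a is no (Theorems 3.1 and 3.2). We answer Q2a with matching bounds (Theorems 3.3 and 3.4). A single change to the selection criterion answers both Q1b and Q2b (Theorem 3.5).

**Practical motivations.** The procedure we study is the one in the CART monograph and in `rpart` (Therneau and Atkinson, 1997). In our examples the growing stage succeeds, the pruning sequence contains an accurate tree, and the cross-validated error is close to the Bayes risk. A user who reads only that error has no reason to suspect that the returned tree is poor.

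**Outline.** Section 2 defines the procedure and Section 3 states the results. We discuss earlier work in Section 4 and conclude in Section 5. The proofs are in Appendix A.

## 2 Transferring the penalty to the full tree

Let $(X_i,Y_i)_{i\le n}$ be i.i.d., with regression function $f(x)=\mathbb E[Y\mid X=x]$. For a predictor $g$ and an index set $S$, the excess risk and the empirical risk are
$$\mathcal E(g)=\int (g-f)^2\,dP_X,\qquad R_S(g)=\frac1{|S|}\sum_{i\in S}(Y_i-g(X_i))^2 .$$
An estimator is *consistent* if its excess risk tends to zero in probability.

**Growing.** A tree $T$ has $|T|$ leaves, and $V_T$ is the space of functions that are constant on each leaf. Its fit on $S$ consists of the leaf means, with value zero on an empty leaf. The *gain* of a split is the decrease in $R_S$ that it produces. *Greedy growth* splits every node containing two distinct covariate values, using the axis-parallel cut of largest gain. With a *fixed tree*, the same tree $\mathbb T$ is used for every sample.

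**Pruning.** Let $T_S(\alpha)$ be the smallest rooted subtree minimizing
$$\min_{g\in V_T}R_S(g)+\alpha|T|.$$
The *link strength* of an internal node is the average gain of the splits in its branch. As $\alpha$ increases, $T_S(\alpha)$ runs through a nested sequence, called the *path*. Each step collapses the nodes of least link strength in the current tree, and it occurs when $\alpha$ equals that strength (Breiman et al., 1984, Chapters 3 and 10).

**Selecting.** Fix $K\ge2$ and let $n$ be a multiple of $K$. Partition $S_0=\{1,\dots,n\}$ uniformly at random into equal folds $I_1,\dots,I_K$. Put $S_k=S_0\setminus I_k$ and $m=n-n/K$.

Write the path of $S_0$ as $T_0\supset\dots\supset T_s$, with fits $\hat g_j$. Thus $T_j=T_{S_0}(\alpha)$ for $\alpha\in[\alpha_j,\alpha_{j+1})$, where $\alpha_0=0$ and $\alpha_{s+1}=\infty$. CART represents $T_j$ by the penalty
$$\gamma_j=\sqrt{\alpha_j\alpha_{j+1}}\quad(j<s),\qquad \gamma_s=\infty .$$
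Let $g_j^k$ be the fit of $T_j^k=T_{S_k}(\gamma_j)$ on $S_k$. CART returns $\hat g=\hat g_{\hat\jmath}$, where
$$\mathrm{CV}_j=\frac1K\sum_{k=1}^KR_{I_k}(g_j^k),\qquad 
\hat\jmath=\max\{j:\mathrm{CV}_j\le\min_i\mathrm{CV}_i+\tau\}. \tag{1}$$
The tolerance $\tau\ge0$ may depend on the data. The common choices are zero and one standard error.

The risk of the returned tree decomposes as
$$\mathcal E(\hat g)=\underbrace{\frac1K\sum_k\mathcal E(g^k_{\hat\jmath})}_{\text{validated risk}}+\underbrace{\mathcal E(\hat g)-\frac1K\sum_k\mathcal E(g^k_{\hat\jmath})}_{\text{transfer gap}} .$$
Standard hold-out arguments control the first term. Our results concern the second.

## 3 Bounding the risk of the refitted tree

### 3.1 Greedy trees

Let $B$ be uniform on $\{0,1\}$. If $B=0$, set $Z=(1,1,1)$. If $B=1$, let $Z$ be uniform on $\{\pm1\}^3$. Put $X=(B,Z)$ and
$$Y=B(1+Z_1Z_2)+\varepsilon, \tag{2}$$
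where $\varepsilon$ is independent of $X$ and has a density, mean zero and finite variance.

**Theorem 3.1.** *Under (2), the unpruned greedy tree has excess risk $O_P(1/n)$. For every $K\ge2$, with probability bounded away from zero as $n\to\infty$, the criterion $\mathrm{CV}_j$ has a unique minimizer and $\mathcal E(\hat g)\ge1/2$ for every $\tau\ge0$.*

The proof is in Appendix A.1. The full tree sometimes wastes a split on $Z_3$ when no auxiliary tree does. It then needs seven splits to represent an interaction that the auxiliary trees represent with three. A penalty that they can afford removes the interaction from the full tree.

This failure does not depend on how ties are resolved, but its probability may be small. A different mechanism makes the probability tend to one.

**Theorem 3.2.** *There are a distribution with four covariates and $|Y|\le1$, and sample sizes $n_1<n_2<\cdots$, with the following properties. The unpruned greedy tree is consistent. For every $K\ge2$ and every choice of $\tau\ge0$,*
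$$\mathbb P\{\mathcal E(\hat g)\ge1/40\}\to1\quad\text{along }(n_\ell).$$

The proof is in Appendix A.2. This second mechanism does not need the auxiliary trees to differ from the full tree, so it also affects fixed trees.

### 3.2 Fixed trees

**Assumption F.** The binary tree $\mathbb T$ is fixed, and $|Y|\le1$. Each leaf $A$ of $\mathbb T$ satisfies $\mathrm{Var}(Y\mid X\in A)\ge\sigma^2>0$ and $P_X(A)\ge C_0(\log n)/n$, where $C_0=C_0(K,\sigma)$ is sufficiently large.

Let $f_T$ be the $L^2(P_X)$ projection of $f$ onto $V_T$. We define the *oracle risk* as
$$r=\min_{T\subseteq\mathbb T}\Big\{\mathcal E(f_T)+\frac{|T|}n\Big\}+\frac{\log n}n .$$
The minimum is the best balance of approximation and estimation error among the subtrees.

**Theorem 3.3.** *Under Assumption F, let $j$ be any minimizer of $\mathrm{CV}_j$. For every $\delta\in(0,1)$, with probability at least $1-\delta-1/n$,*
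$$\mathcal E(\hat g_j)\le C\,nr^2/\delta^2,$$
*where $C$ depends only on $K$ and $\sigma$.*

**Theorem 3.4.** *Let the integers $D_n\ge 1$ and the numbers $b_n\in(0,1]$ satisfy*
$$D_n(\log n)/n=o(b_n),\qquad b_n=o(D_n^2/n).$$
*For all large $n$ there are a distribution and a tree with at most $D_n$ leaves that satisfy Assumption F, with $\sigma^2=1/48$ and $r\le2D_n/n$, such that for every choice of $\tau\ge0$,*
$$\mathbb P\{\mathcal E(\hat g)\ge b_n/40\}\to1,\qquad\text{whereas}\qquad \mathcal E(\hat g_0)=O_P(D_n/n).$$
*Both conclusions also hold for greedy growth on the same distributions.*

The proofs are in Appendices A.4 and A.2. For $\log n\ll D_n\le\sqrt n$, the bound $O_P(nr^2)$ cannot be replaced by any smaller order. For $\sqrt n\ll D_n\ll n/\log n$, we may take $b_n=1$, so the risk need not tend to zero at all.

The square has a simple informal explanation. On a sample of size $N$, noise inflates the gain of each split by about $\sigma^2/N$. Every branch therefore looks stronger in the auxiliary trees than in the full tree, by about $\sigma^2(1/m-1/n)$. If a branch has $D$ splits and total gain $b$, the sampling error of its link strength is only of order $\sqrt{b/n}/D$. When $b\ll D^2/n$, there are penalties at which every auxiliary tree keeps the branch and the full tree drops it.

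Unlike Theorem 3.1, Theorems 3.2 and 3.4 use CART's preference in (1) for the smaller of two equally rated trees.

### 3.3 A data-driven safeguard

In these failures, the training error of the refitted tree exceeds the cross-validated error attributed to it. The following rule uses both numbers, which CART already computes.

> **Safeguarded selection.** Return $\tilde g=\hat g_j$, where $j$ minimizes $\max\{\mathrm{CV}_j,\ R_{S_0}(\hat g_j)\}$.

**Theorem 3.5.**

*(a) Under Assumption F, $\mathcal E(\tilde g)\le Cr$ with probability at least $1-1/n$, and $\mathbb E\,\mathcal E(\tilde g)\le Cr$. Here $C$ depends only on $K$ and $\sigma$.*

*(b) Fix a distribution on $\mathbb R^d\times\mathbb R$ with bounded $Y$, and any growing rule with axis-parallel splits. If the unpruned tree is consistent and has $o_P(n/\log n)$ leaves, then $\tilde g$ is consistent.*

Part (b) covers (2) with bounded noise, and it covers the distribution of Theorem 3.2. For dyadic trees we obtain the following.

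**Corollary 3.6.** *Let $X$ have a density on $[0,1]^d$ that is bounded away from zero. Suppose that $|Y|\le1$ and $\mathrm{Var}(Y\mid X)\ge\sigma^2>0$. Let $\mathbb T$ bisect the coordinates cyclically, to the greatest depth allowed by Assumption F. Then rule (1) with $\tau=0$ is consistent for every $f$. If $f$ is Hölder of order $\nu\in(0,1]$, then $\mathbb E\,\mathcal E(\tilde g)=O(n^{-2\nu/(2\nu+d)})$.*

The last rate is minimax, with no logarithmic loss. Both results are proved in Appendix A.4.

## 4 Related work

The closest work is Gey and Nédélec (2005), who give risk bounds for cost-complexity pruning followed by test-sample selection. Donoho (1997), Klusowski and Tian (2024), and Xu, Ghosh and Tan (2026) prove oracle inequalities for dyadic, greedy and optimal trees, respectively, with complexity parameters prescribed by theory. Xu, Cai and Tan (2026) study stopping rules. These results do not concern the transfer of a cross-validated penalty.

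It is well known that parity functions can defeat greedy growth. We use a two-bit parity only to delay a gain, and the grown trees in our examples represent it exactly.

Chaudhuri and Chatterjee (2023) obtain nearly optimal rates for a cross-validated dyadic CART on lattices. Their procedure chooses the final penalty by matching the full-sample fit to an intermediate fit, so it differs from (1).

Lecué and Mitchell (2012) show that retraining after cross-validation can fail for specially constructed learners. Arlot (2008) shows that fixed-fold cross-validation over histogram models can lose a constant factor. Here the learner is CART itself, and the loss is unbounded because a penalty, rather than a model, is transferred.

Two ideas we use appear in earlier work. Ram et al. (2023) decide whether to deploy a retrained model by comparing its empirical risk with that of a model trained on part of the data. Our safeguard is a comparison of this kind. Chetverikov et al. (2021) relate the full-sample objective to the fold objectives for the Lasso. Lemma A.4 does so for a nonconvex penalty.

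## 5 Conclusions

Cross-validated pruning can make a consistent greedy tree inconsistent (Q1a). For a fixed tree it turns an oracle risk $r$ into $nr^2$ in the worst case (Q2a). Taking the larger of the cross-validated and training errors prevents both failures under the stated conditions (Q1b, Q2b). For greedy growth, our guarantee for the safeguard is consistency only. Whether it also satisfies an oracle inequality there remains open.

## A Detailed proofs

### A.1 Proof of Theorem 3.1

The unpruned tree estimates nine means, so its excess risk is $O_P(1/n)$. At the root, the population gain is $1/4$ for $B$ and $1/12$ for each $Z_l$. With probability tending to one, all $K+1$ trees therefore split on $B$ first.

For $l\in\{1,2,3\}$ and $c\in\{\pm1\}^2$, define
$$U_l=BZ_l(Z_1Z_2+\varepsilon),\qquad V_c=B\,\mathbf 1\{(Z_1,Z_2)=c\}\,Z_3\,\varepsilon .$$
These seven variables are centered. They are also linearly independent. Indeed, their conditional means given $X$ are $BZ_2$, $BZ_1$, $BZ_1Z_2Z_3$ and four zeros, and the $V_c$ are nonzero with disjoint supports.

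Let $u_{l,k}$ and $v_{c,k}$ be their sums over $I_k$, divided by $\sqrt n$. These $7K$ numbers converge jointly to a nondegenerate Gaussian vector. Write $u_{l,-k}=\sum_{k'\ne k}u_{l,k'}$, and define $v_{c,-k}$ likewise. Consider the open subset of $\mathbb R^{7K}$ on which

1. $|\sum_ku_{3,k}|>\max_{l\le2}|\sum_ku_{l,k}|$;
2. $|u_{1,-k}|>|u_{3,-k}|$ for every $k$;
3. $\Psi:=\sum_{k,c}\big(v_{c,-k}^2/(K-1)-2v_{c,-k}v_{c,k}\big)>0$.

This set is nonempty. Take $u_{3,k}=1$ and $u_{2,k}=0$. Let the $u_{1,k}$ sum to zero and all exceed $K$ in absolute value. For each $c$, let the $v_{c,k}$ be nonzero and sum to zero.

Our vector therefore lies in a fixed closed ball inside this set with positive limiting probability. We work on that event and discard events of vanishing probability.

On a sample $S$, the gain from splitting $\{B=1\}$ on $Z_l$ is
$$2\Big(\frac1{|S|}\sum_{i\in S}U_l(X_i,Y_i)\Big)^2+o_P(1/n).$$
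By conditions 1 and 2, the full tree splits this node on $Z_3$, and every auxiliary tree splits it on $Z_1$ or $Z_2$.

*The full tree.* The four bottom splits have limiting gain $1/8$ each. The other three splits within $\{B=1\}$ have limiting gain zero. From the bottom level upward, the limiting link strengths are $1/8$, $1/12$, $1/14$ and $3/32$. So $\{B=1\}$ is collapsed first, and the path consists of trees with nine, two and one leaves. Moreover,
$$\alpha_1\to1/14,\qquad\alpha_2\to1/4,\qquad\gamma_1\to1/\sqrt{56}<1/6 .$$

*The auxiliary trees.* Each child of $\{B=1\}$ splits on the other parity bit, with limiting gain $1/4$. Four splits on $Z_3$ follow, with vanishing gain. Once those four are removed, the limiting link strengths are $1/4$, $1/6$ and $3/16$. Hence $T^k_1$ is the five-leaf tree on which $f$ is constant. The fit $g_0^k$ consists of the nine means, and $T_2^k$ is the root.

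*The comparison.* On the cell $\{B=1,(Z_1,Z_2)=c\}$,
$$g_0^k-g_1^k=Z_3\beta_{c,k}+o_P(n^{-1/2}),\qquad\beta_{c,k}=8\sqrt n\,v_{c,-k}/m .$$
Also $g_1^k-f=O_P(n^{-1/2})$ is constant on this cell, and the two values of $Z_3$ are asymptotically balanced in $I_k$. Expanding the squared errors gives
$$n(\mathrm{CV}_0-\mathrm{CV}_1)=\sum_{k,c}\Big(\frac n{8K}\beta_{c,k}^2-2\sqrt n\,\beta_{c,k}v_{c,k}\Big)+o_P(1)=\frac{8K}{K-1}\Psi+o_P(1).$$
This is positive by condition 3. Finally, $\mathrm{CV}_2-\mathrm{CV}_1\to\mathrm{Var}f(X)=3/4$.

Thus $j=1$ is the unique minimizer, and $\hat\jmath\ge1$ for every $\tau$. The returned fit is constant on $\{B=1\}$, so its excess risk is at least $1/2$. ∎

### A.2 Proofs of Theorems 3.2 and 3.4

**Construction.** Let $a\in(0,1/4]$, let $H\ge0$, and let $W$ be even. Take masses $p_1\ge\dots\ge p_{H+W}$ with sum at most $0.01$. The first $H$ masses, called the *head*, are at least $2/W$. The last $W$, called the *tail*, all equal $p$. Put $q=1-\sum_ip_i$.

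Let $J=i$ with probability $p_i$, and $J=\infty$ with probability $q$. We code $J$ as the real covariate $1-1/J$. If $J<\infty$, set $Z=(1,1)$ and $h=(-1)^J$. If $J=\infty$, let $Z$ be uniform on $\{\pm1\}^2$ and set $h=Z_1Z_2$. Let $B$ be an independent uniform sign, and let $\varepsilon$ be independent and uniform on $[-1/4,1/4]$. Put
$$X=(B,J,Z_1,Z_2),\qquad Y=B/2+ah+\varepsilon,\qquad \sigma^2=1/48 .$$
We call the two sets $\{B=\pm1,\,J=\infty\}$ the *anchors*.

**Lemma A.1.** *Suppose the parameters vary with $n$ so that*
$$npa^2/\log n\to\infty,\qquad W^2/(na^2)\to\infty. \tag{3}$$
*Let $\mathbb T$ split on $B$, then split off $J=1,2,\dots$ one at a time, and finally split each anchor into its four atoms. For this fixed tree, and also for greedy growth, with probability tending to one $\hat g$ is constant on an anchor for every $\tau\ge0$.*

*Proof.* Since $Wp\le0.01$, condition (3) implies that $1/n=o(a^2/W)$, that $W\to\infty$, and that $H+W\le n$ eventually. Let $S$ be one of $S_0,\dots,S_K$, and put $N=|S|$ and $Y'=Y-B/2$.

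**Step 1: concentration.** Axis-parallel boxes define $O(n^2)$ nonempty sets $A$ of atoms, each of mass at least $p/2$. Let $N_A$ be the count of $A$ in $S$. Let $y_A$ and $\mu_A$ be the sample and population means of $Y'$ on $A$.

By Bernstein's inequality, with probability tending to one, all counts and all sums of $Y$ or $Y'$ over these sets are within $C\sqrt{NP_X(A)\log n}$ of their expectations. Uniformly in $A$, we then have
$$N_A=(1+o(1))NP_X(A),\qquad y_A=\mu_A+o(a),\qquad Q(A):=\frac{N_A}Ny_A^2\le2P_X(A)\mu_A^2+o(a^2p). \tag{4}$$

**Step 2: greedy growth.** At the root, the gain of $B$ tends to $1/4$. Every other gain is at most $a^2+o(1)\le1/16+o(1)$. So the root splits on $B$. Below the root, the greedy cut into children $L,R$ maximizes the score $Q(L)+Q(R)$.

Consider a node $\{B=b,\,J\ge i\}$ with $i\le H+W$. Its first atom has mass $\pi=p_i/2\le0.005$. We may assume $h=1$ on that atom, since the other case is symmetric. Splitting it off scores at least $(1-o(1))a^2\pi$.

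By the alternating series bound, $h$ integrates to at most $\pi$ in absolute value over any run of consecutive finite values of $J$ in the node. It integrates to zero over the anchor, and over each half of the anchor defined by one $Z_l$. A child $A$ containing such a half has mass at least $0.24$, so
$$|\mu_A|\le0.03a,\qquad Q(A)\le(0.06+o(1))a^2\pi .$$
This rules out cuts on $Z_1$ and $Z_2$.

Now consider a cut after $J=k>i$. The right child contains the anchor. There are two cases.

- If $y_L\le0.2a$, then $0\le\mu_L\le(0.2+o(1))a$ and $P_X(L)\mu_L\le a\pi$. By (4), the score is at most $(0.46+o(1))a^2\pi$.
- If $y_L>0.2a$, consider the atoms $i+1,\dots,k$. Their joint population mean is nonpositive, so their sample mean is at most $o(a)$. It is therefore strictly closer to $y_R$ than to $y_L$. Moving these atoms to the right child reduces the squared error, even before the two means are refitted.

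In both cases, splitting off atom $i$ alone is strictly better. Greedy growth therefore produces $\mathbb T$, except that an anchor may use $Z_1$ and $Z_2$ in either order. The order does not matter below.

**Step 3: link strengths.** By (4), splitting off atom $i$ has gain between $0.45a^2p_i$ and $0.55a^2p_i$. The first split of an anchor has gain $o(a^2p)$, and its two bottom splits each have gain $(1+o(1))a^2q/4$. For large $n$, the splits thus fall into two groups:

- The tail splits and the first split of each anchor have gain at most $0.01a^2/W$.
- The root split, the head splits and the bottom anchor splits have gain at least $0.9a^2/W$.

Let $t_\pm=\{B=\pm1,\,J>H\}$. Each of these nodes contains $W+4$ atoms. For $t=t_\pm$, the total gain $G$ of the branch satisfies
$$NG=a^2N_t+2a\sum_{i\in S:\,X_i\in t}h(X_i)\varepsilon_i+\sum_{x\in t}N_x\bar\varepsilon_x^{\,2}-N_ty_t^2,$$
where $\bar\varepsilon_x$ is the mean noise on atom $x$.

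Put $\Gamma=a^2(q+Wp)/2$. The first two terms sum to $N\Gamma+O_P(a\sqrt n)$. Given the covariates, the third term is a sum of $W+4$ independent variables with mean $\sigma^2$ and bounded variance. The last term is $O_P(1)$, because $W$ is even and hence $\mu_t=0$. By (3), $a\sqrt n=o(W)$. The link strength of $t_\pm$ is therefore
$$\frac{\Gamma}{W+3}+\frac{\sigma^2}N+o_P(1/n). \tag{5}$$
In particular, it lies between $0.4a^2/W$ and $0.6a^2/W$.

Descending from $t_\pm$ to its anchor removes only below-average gains, so it increases the link strength. The bottom anchor splits, and all splits above $t_\pm$, have gains exceeding (5). Hence the first node collapsed is the weaker of $t_+$ and $t_-$, and the second is the other one. Their strengths differ almost surely, because the difference is a nonzero polynomial in the noise.

**Step 4: selection.** Applying (5) to $S_0$ gives
$$\gamma_1=\frac\Gamma{W+3}+\frac{\sigma^2}n+o_P(1/n).$$
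Applying (5) to $S_k$ shows that each auxiliary tree stays unpruned up to the penalty $\Gamma/(W+3)+\sigma^2/m+o_P(1/n)$.

Since $1/m-1/n=1/((K-1)n)$, with probability tending to one all auxiliary trees are unpruned at $\gamma_1$. Then $\mathrm{CV}_1=\mathrm{CV}_0$, and (1) gives $\hat\jmath\ge1$. Every $T_j$ with $j\ge1$ has an anchor inside a single leaf. ∎

A fit that is constant on an anchor has excess risk at least $a^2q/2\ge0.49a^2$.

**Proof of Theorem 3.4.** The hypotheses imply $D_n/\log n\to\infty$. Let $W$ be the largest even integer with $2W+8\le D_n$, and take
$$H=0,\qquad p=1/(100W),\qquad a^2=b_n/16 .$$
Then (3) holds. For large $n$, Assumption F holds and $r\le2D_n/n$. Lemma A.1 gives $\mathcal E(\hat g)\ge0.49b_n/16\ge b_n/40$.

With probability tending to one, $\hat g_0$ is the vector of atom means. Given covariates whose counts satisfy (4), that vector has expected excess risk $\sigma^2\sum_xP_X(x)/N_x=O(D_n/n)$. ∎

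**Proof of Theorem 3.2.** Choose $n_\ell$ divisible by $\ell!$, with $n_{\ell+1}\ge n_\ell^{12}$. Use the construction with $a=1/4$ and an infinite sequence of masses arranged in consecutive levels. Level $\ell$ consists of $W_\ell=2\lfloor n_\ell^{2/3}\rfloor$ masses equal to $n_\ell^{-5/6}$. If $n_1$ is large, the total mass is at most $0.01$.

The unpruned tree predicts the sample mean at each observed atom. It is consistent by the law of large numbers and bounded convergence. Its expected number of leaves is at most $8+2\sum_i(np_i)^{0.9}=O(n^{0.9})$, so Theorem 3.5(b) applies to it.

At $n=n_\ell$, the levels above $\ell$ have total mass $O(n^{-2})$. Moving that mass to the anchors changes the law of the sample by $O(1/n)$ in total variation. In the modified distribution, take level $\ell$ as the tail and the earlier levels as the head. For large $\ell$, the head masses are at least $n^{-5/72}\ge2/W_\ell$. Also $np=n^{1/6}$ and $W_\ell^2/n\to\infty$, so (3) holds.

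By Lemma A.1, with probability tending to one the returned fit is constant on an anchor. Its excess risk under the original distribution is then at least $0.49/16>1/40$. ∎

### A.3 Three lemmas for fixed trees

Suppose that Assumption F holds. Put $M=|\mathbb T|$ and $\eta=(\log n)/n$. Constants, including those hidden by $\lesssim$, depend only on $K$ and $\sigma$. We may assume that $n$ is large, since $\mathcal E\le4$ for every fit.

All fits lie in $V_{\mathbb T}$. Replacing $X$ by its leaf in $\mathbb T$ subtracts the same quantity $\mathcal E(f_{\mathbb T})\le r$ from their excess risks and from $r$. Since $nr\ge1$, it suffices to prove our bounds after this replacement. Thus $f\in V_{\mathbb T}$, and we call the leaves of $\mathbb T$ *cells*.

For $k=0,\dots,K$, write $e_k(g)=R_{S_k}(g)-R_{S_k}(f)$. Note that
$$e_0=\frac1K\sum_{k=1}^Ke_k. \tag{6}$$

**Lemma A.2.** *With probability at least $1-1/n$, the following statements all hold. Every cell $x$ contains at least $\frac34nP_X(x)$ observations, and their responses have empirical variance at least $\sigma^2/2$. For all $k\ge0$, all subtrees $T$ and all $g\in V_T$,*
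$$\tfrac12\mathcal E(g)-C_1(|T|/n+\eta)\le e_k(g)\le2\mathcal E(g)+C_1(|T|/n+\eta), \tag{7}$$
$$-e_k(g)\le C_1\sqrt{\mathcal E(g)(|T|/n+\eta)}, \tag{8}$$
$$\min_{V_{\mathbb T}}e_k\le-2c_1M/n+C_1\eta. \tag{9}$$
*For all $k\ge1$ and every fit $g$ on the path of $S_k$,*
$$\tfrac12\mathcal E(g)-C_1\eta\le R_{I_k}(g)-R_{I_k}(f)\le2\mathcal E(g)+C_1\eta. \tag{10}$$
*For every $j$,*
$$e_1(\hat g_j)-\min_{V_{T_j}}e_1\ge c_1|T_j|/n-C_1\eta. \tag{11}$$

*Proof.* We show that each statement fails with probability $O(n^{-2})$.

*Counts and variances.* If $C_0$ is large, Chernoff's bound puts every cell frequency in every $S_k$ between $3/4$ and $3/2$ times its probability. Hoeffding's inequality, applied given the covariates, yields the variance bound.

*Inequalities (7) and (8).* Put $\varepsilon_i=Y_i-f(X_i)$. In the empirical inner product of $S_k$,
$$e_k(g)=\|g-f\|_{S_k}^2-2\langle\varepsilon,g-f\rangle_{S_k}.$$
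The first term lies between $\frac34\mathcal E(g)$ and $\frac32\mathcal E(g)$. Given the covariates, the noise coordinates are independent, centered and bounded. Their Euclidean projection onto $\mathrm{span}(V_T,f)$ therefore has squared norm at most $C(|T|+x)$, except with probability $e^{-x}$.

There are at most $4^L$ subtrees with $L$ leaves. Taking $x=2|T|+3\log n$ and applying a union bound gives
$$|\langle\varepsilon,g-f\rangle_{S_k}|\lesssim\sqrt{\mathcal E(g)(|T|/n+\eta)}.$$
Both inequalities follow.

*Inequality (10).* Condition on the data in $S_k$. The path has at most $n$ fits. The excess loss of each fit is bounded by $4$ in absolute value and has variance at most $16\mathcal E(g)$. Apply Bernstein's inequality on $I_k$ and a union bound.

*Inequalities (9) and (11).* We use a consequence of the Paley–Zygmund and Chernoff inequalities. If $L$ independent nonnegative variables have means bounded below by a positive constant and second moments bounded above, then their sum is at least $cL$ except with probability $e^{-cL}$.

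For (9), we have $\min_{V_{\mathbb T}}e_k=-|S_k|^{-1}\sum_xN_x\bar\varepsilon_x^{\,2}$, where counts and means are taken in $S_k$. Given the covariates, the preceding fact applies to this sum. This proves (9) when $M\ge C\log n$. For smaller $M$, it follows from $\min e_k\le0$.

For (11), condition on data that satisfy the variance bound. This fixes the path of $S_0$. For a leaf $A$ of $T_j$, let $N_A$ and $\bar Y_A$ be its full-sample count and mean, and put
$$\zeta_A=\sum_{i:X_i\in A}\xi_i(Y_i-\bar Y_A),\qquad\xi_i=\mathbf 1\{i\in S_1\}.$$
The left side of (11) is at least $n^{-1}\sum_A\zeta_A^2/N_A$.

Suppose first that the $\xi_i$ are independent Bernoulli variables with mean $m/n$. Then the $\zeta_A$ are independent and centered, with $\mathbb E\zeta_A^2\gtrsim N_A$ and $\mathbb E\zeta_A^4\lesssim N_A^2$. The preceding fact applies again.

The actual law of $\xi$ is obtained by conditioning on $\sum_i\xi_i=m$, an event of probability at least $1/(n+1)$. So the failure probability for $T_j$ is at most $(n+1)e^{-c|T_j|}$. Take a union bound over the path trees with $|T_j|\ge C\log n$. For the others, (11) holds because its left side is nonnegative. ∎

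We now work on the event of Lemma A.2. Let $T^*$ attain the minimum in $r$. By (7), for every $k$ and every $\alpha\lesssim1/n$,
$$\min_T\Big\{\min_{V_T}e_k+\alpha|T|\Big\}\le e_k(f_{T^*})+\alpha|T^*|\lesssim r. \tag{12}$$
Put $\lambda=2C_1/n$, and fix a constant $\kappa\ge1$ with $\lambda/\kappa\le c_1/n$. Combining (7) and (12), and using the fact that tree size decreases in $\alpha$, gives three facts.

- **(P1)** If $\alpha\ge\lambda$, then $|T_{S_k}(\alpha)|\lesssim nr$.
- **(P2)** If $\lambda\le\alpha\le8\kappa\lambda$, then the fit of $T_{S_k}(\alpha)$ has excess risk $\lesssim r$.
- **(P3)** If $g\in V_T$, $|T|\lesssim nr$ and $\mathcal E(g)\lesssim r$, then $|e_k(g)|\lesssim r$ for all $k$.

**Lemma A.3** (a good candidate exists). *Some $j$ satisfies $\mathrm{CV}_j-R_{S_0}(f)\lesssim r$ and $e_0(\hat g_j)\lesssim r$.*

*Proof.* Choose $j$ with $\alpha_j\le\kappa\lambda<\alpha_{j+1}$. By (P1)–(P3), $|e_k(\hat g_j)|\lesssim r$ for all $k$. By (10), it remains to show that $\rho:=\mathcal E(g_j^k)\lesssim r$ for each $k\ge1$.

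If $j=s$, both $T_j$ and $T_j^k$ are the root. Then $e_k(g_j^k)\le e_k(\hat g_j)$, and (7) gives the claim. For $j<s$ there are three cases.

*Case $\gamma_j<\lambda$.* Here $\alpha_j=\gamma_j^2/\alpha_{j+1}\le c_1/n$. Compare $T_j$ with $\mathbb T$ at penalty $\alpha_j$. By (9),
$$-Cr\le e_0(\hat g_j)\le-c_1M/n+C_1\eta .$$
Hence $M\lesssim nr$. By (12), $e_k(g_j^k)\lesssim r$, and (7) gives $\rho\lesssim r$.

*Case $\lambda\le\gamma_j\le8\kappa\lambda$.* Apply (P2).

*Case $\gamma_j>8\kappa\lambda$.* Here $\alpha_{j+1}=\gamma_j^2/\alpha_j\ge8\gamma_j$, and $|T_j^k|\lesssim nr$ by (P1). By continuity, $T_j$ is still a minimizer at penalty $\alpha_{j+1}$. Therefore
$$\alpha_{j+1}(|T_j|-|T_j^k|)\le e_0(g_j^k)-e_0(\hat g_j)\le2\rho+Cr .$$
Optimality of $T_j^k$ on $S_k$ then gives
$$\rho/2-Cr\le e_k(g_j^k)\le e_k(\hat g_j)+\gamma_j(|T_j|-|T_j^k|)\le\rho/4+C'r .$$
Hence $\rho\lesssim r$. ∎

**Lemma A.4** (refitting does not overfit). *If $\mathrm{CV}_j-R_{S_0}(f)\lesssim r$, then for every $k\ge1$,*
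$$\mathcal E(g_j^k)\lesssim r,\qquad|T_j^k|\lesssim nr,\qquad|T_j|\lesssim nr .$$

*Proof.* The first bound follows from (10). If $\gamma_j\ge\lambda$, the other two follow from (P1).

If $\gamma_j\le c_1/n$, compare $T_j^k$ with $\mathbb T$ on $S_k$. By (9) and (8),
$$c_1M/n-C_1\eta\le-e_k(g_j^k)\lesssim\sqrt{r(M/n+\eta)} .$$
Thus $M\lesssim nr$, which bounds both sizes.

Suppose finally that $c_1/n<\gamma_j<\lambda$. By (12) and (8),
$$|T_j^k|/n\lesssim r+\sqrt{r(|T_j^k|/n+\eta)},$$
so $|T_j^k|\lesssim nr$.

To bound $|T_j|$, write the optimal objective values as
$$\Phi_0=e_0(\hat g_j)+\gamma_j|T_j|,\qquad\Phi_k=e_k(g_j^k)+\gamma_j|T_j^k| .$$
Using $g_j^k$ as a competitor on $S_0$, and applying (P3), gives $\Phi_0\le\Phi_k+Cr$. Using $T_j$ as a competitor on $S_k$ gives
$$\Phi_k\le e_k(\hat g_j)+\gamma_j|T_j|-\Delta_k,\qquad\Delta_k:=e_k(\hat g_j)-\min_{V_{T_j}}e_k\ge0 .$$
Average over $k$ and apply (6). This yields $\Phi_0\le\Phi_0-\Delta_1/K+Cr$, so $\Delta_1\lesssim r$. By (11), $|T_j|\lesssim nr$. ∎

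### A.4 Proofs of Theorems 3.3 and 3.5 and Corollary 3.6

We use the Berry–Esseen bound of Höglund (1978). Let $w_1,\dots,w_n$ sum to zero, with $v=\sum_iw_i^2>0$. Let $S$ be a uniformly random subset of size $\theta n$, where $0<\theta<1$. Then the Kolmogorov distance between the law of $\sum_{i\in S}w_i/\sqrt{\theta(1-\theta)v}$ and the standard normal law is at most
$$\frac{C\sum_i|w_i|^3}{\sqrt{\theta(1-\theta)}\,v^{3/2}},$$
with $C$ absolute. In particular, if $|w_i|\le8$, then for every $x\ge0$,
$$\mathbb P\Big\{\Big|\sum_{i\in S_1}w_i\Big|\le x\Big\}\lesssim\frac{x+1}{\sqrt v}. \tag{13}$$

**Proof of Theorem 3.3.** Work on the event of Lemma A.2. By Lemma A.3, every minimizer $j$ satisfies the hypothesis of Lemma A.4. Put $t=C_2nr^2/\delta^2\ge C_2r$, where $C_2$ is a large constant. If $e_0(\hat g_j)<t$, then (7) and $|T_j|\lesssim nr$ give $\mathcal E(\hat g_j)\lesssim t$, as required.

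Suppose instead that $e_0(\hat g_j)\ge t$. Let $i\le j$ be the first index on the path with $e_0(\hat g_i)\ge t$, and write $u=\hat g_i$. The fit $u$ depends on the data but not on the folds.

For each $k\ge1$, optimality of $T_i$ at $\alpha_i$ gives
$$e_0(u)+\alpha_i|T_i|\le e_0(g_j^k)+\alpha_i|T_j^k| . \tag{14}$$
By (P3), $e_0(g_j^k)\lesssim r$, which is less than $t$ if $C_2$ is large. Hence $|T_i|<|T_j^k|$. In particular, $\gamma_j$ is finite, and (14) remains true when $\alpha_i$ is increased to $\gamma_j$.

Add that inequality to the optimality condition on $S_k$,
$$e_k(g_j^k)+\gamma_j|T_j^k|\le e_k(u)+\gamma_j|T_i| .$$
The penalties cancel, leaving
$$e_0(u)-e_k(u)\le e_0(g_j^k)-e_k(g_j^k)\lesssim r .$$
By (6), the left sides sum to zero over $k$. Therefore $|e_0(u)-e_1(u)|\lesssim r$.

We show that such close agreement is unlikely. Define
$$w_l=(Y_l-u(X_l))^2-(Y_l-f(X_l))^2-e_0(u).$$
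These numbers sum to zero and satisfy $|w_l|\le8$. Within cell $x$, $w_l$ is an affine function of $Y_l$ with slope $-2(u(x)-f(x))$. The count and variance bounds in Lemma A.2 therefore give $\sum_lw_l^2\gtrsim n\mathcal E(u)$. Since $|T_i|\lesssim nr$, inequality (7) gives $\mathcal E(u)\ge t/4$ for large $C_2$. We have shown that
$$\sum_lw_l^2\gtrsim nt,\qquad\Big|\sum_{l\in S_1}w_l\Big|\lesssim nr,$$
with constants that do not depend on $C_2$ or $\delta$.

The first condition depends only on the data. Given the data, (13) bounds the probability that both hold by $C(nr+1)/\sqrt{nt}$. This is at most $\delta$ when $C_2$ is large. ∎

**Proof of Theorem 3.5.** (a) By Lemma A.3, the safeguarded index $j$ satisfies both $\mathrm{CV}_j-R_{S_0}(f)\lesssim r$ and $e_0(\hat g_j)\lesssim r$. Lemma A.4 gives $|T_j|\lesssim nr$, and (7) gives $\mathcal E(\tilde g)\lesssim r$. The exceptional event adds at most $4/n\le4r$ to the expectation.

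(b) Let $R$ denote the population squared risk. Choose $M_n=o(n/\log n)$ so that the grown tree has at most $M_n$ leaves with probability tending to one. Over uniformly bounded functions that are piecewise constant on axis-parallel trees with at most $M_n$ leaves, $\sup|R_{S_0}-R|\to0$ in probability (Györfi et al., 2002, Chapter 13).

Pruning at penalty zero does not change a fit, so $\hat g_0$ and each $g_0^k$ are consistent. Hence $R_{S_0}(\hat g_0)\to R(f)$ in probability. Chebyshev's inequality on each held-out fold gives $\mathrm{CV}_0\to R(f)$ in probability. Therefore
$$R(\tilde g)\le R_{S_0}(\tilde g)+o_P(1)\le\max\{\mathrm{CV}_0,R_{S_0}(\hat g_0)\}+o_P(1)=R(f)+o_P(1).$$
∎

**Proof of Corollary 3.6.** The tree $\mathbb T$ has order $n/\log n$ leaves. If $f$ is Hölder of order $\nu$, a balanced subtree with $L$ leaves has $\mathcal E(f_T)=O(L^{-2\nu/d})$. Thus $r=O(n^{-2\nu/(2\nu+d)})$, and Theorem 3.5(a) gives the rate.

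For general $f$, martingale convergence gives $r\to0$. If $f\in V_T$ for some finite subtree $T$ of the infinite dyadic tree, then $r=O((\log n)/n)$, and Theorem 3.3 gives consistency.

Otherwise, work on the event of Lemma A.2. Lemmas A.3 and A.4 give $\mathcal E(g^1_{\hat\jmath})\to0$. There are only finitely many dyadic subtrees of each size, so $|T^1_{\hat\jmath}|\to\infty$. Comparison with the root gives $\gamma_{\hat\jmath}(|T^1_{\hat\jmath}|-1)\le1$, and hence $\gamma_{\hat\jmath}\to0$.

For any fixed subtree $T$, optimality now gives $e_0(\hat g)\le e_0(f_T)+o(1)$. Since $|T_{\hat\jmath}|\lesssim nr=o(n)$, inequality (7) yields $\mathcal E(\hat g)\le4\mathcal E(f_T)+o(1)$. As $\mathcal E(f_T)$ can be made arbitrarily small, $\hat g$ is consistent. ∎
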